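# CO-Optimal Transport is equivalent to Gromov–Wasserstein uniformly in the dimension exactly for even exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

CO-Optimal Transport (COOT) relaxes the Gromov–Wasserstein (GW) problem by giving rows and columns separate couplings. The relaxation is known to be exact when the GW objective is concave, as it is for the squared loss on Euclidean data. We study the losses $|\cdot|^p$, for which concavity is lost. For every even $p$ and all conditionally negative definite matrices, we prove that $\mathrm{GW}_p\le 4p\,\mathrm{COOT}_p$, whatever the sizes, weights and dimensions, and that both COOT couplings achieve this bound. The linear growth in $p$ is optimal. For every other $p\ge1$ the ratio is unbounded on Euclidean data. For non-even $p>1$ its worst case grows polynomially with the dimension $d$, and for $1<p<2$ it has order exactly $d^{1/p-1/2}$. The proofs replace concavity by a singular integral estimate and a matrix form of the Hardy–Littlewood majorant property.

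## 1 Introduction

The Gromov–Wasserstein distance of order $p$ [1] compares two datasets through their internal dissimilarity matrices. Its objective is quadratic in the coupling. Redko, Vayer, Flamary and Courty [2] introduced COOT, where the two occurrences of the coupling are independent variables, so that each can be updated by linear optimal transport. Using a theorem of Konno [3] on concave quadratic programs, they proved that COOT and GW coincide for squared Euclidean distance matrices when $p=2$ [2, Proposition 3].

This equality was extended to conditionally negative definite (CND) kernels by Séjourné, Vialard and Peyré [4], see also [5], again for $p=2$. Vayer [6] proves it for any loss tensor that makes the GW objective concave, and characterizes concavity for separable losses. Without concavity, the two-coupling distance is known to be a metric on metric measure spaces [7]. Hur, Khoo and Wang [8] construct a hierarchy of lower bounds converging to it, and obtain a Hölder-type comparison with GW under a mass growth condition. None of these results gives a multiplicative guarantee for the loss $|\cdot|^p$ on general Euclidean data when $p\neq2$.

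In this work, we determine the exponents for which such a guarantee holds uniformly: they are the even integers. We find the order of the best constant for these exponents, and bound its growth with the dimension for the others.

Section 2 states the comparison theorem and its converse. Section 3 treats metric GW, the endpoint exponents and regularization, and describes the related work in harmonic analysis. Proofs are given in the supplementary materials.

## 2 COOT as an approximation of GW

**Notations.** For probability vectors $w\in\mathbb R^n$ and $w'\in\mathbb R^{n'}$, $\Pi(w,w')$ is the set of their couplings. We write $M\succeq0$ when $M$ is symmetric positive semi-definite (PSD), $\otimes$ for the Kronecker product, and $H=I-\frac1n\mathbf 1\mathbf 1^\top$ for the centering matrix of the appropriate size.

A symmetric matrix $C$ is *CND* if $-HCH\succeq0$, and its *dimension* is the rank of $HCH$. The squared distance matrix of points of $\mathbb R^d$ is CND of dimension at most $d$. For $1<p<\infty$, we set $p^*=\max(p,\frac p{p-1})$.

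### 2.1 The two optimization problems

Let $C\in\mathbb R^{n\times n}$ and $C'\in\mathbb R^{n'\times n'}$ be symmetric. For $\boldsymbol\pi^s,\boldsymbol\pi^v\in\Pi(w,w')$, define
$$
\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^v)=\Big(\sum_{i,j,k,l}|C_{ik}-C'_{jl}|^p\,\boldsymbol\pi^s_{ij}\boldsymbol\pi^v_{kl}\Big)^{1/p},
$$
which is symmetric in the two couplings. We compare
$$
\mathrm{COOT}_p=\min_{\boldsymbol\pi^s,\boldsymbol\pi^v}\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^v)
\qquad\text{and}\qquad
\mathrm{GW}_p=\min_{\boldsymbol\pi}\mathcal E_p(\boldsymbol\pi,\boldsymbol\pi).
$$
These are the $p$-th roots of the quantities in [2]. Clearly $\mathrm{COOT}_p\le\mathrm{GW}_p$.

**Two obstacles to a converse.** Some hypothesis on both matrices is needed. With uniform weights, $C=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $C'=I_2$ give $\mathrm{COOT}_p=0<\mathrm{GW}_p$.

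Moreover, concavity fails for every $p>2$, even on the line. Take the squared distances of $\{0,1,2\}$ and $\{0,\sqrt\varepsilon\}$. In the direction $(1,-2,1)^\top(1,-1)$, which preserves marginals, the GW quadratic form equals $4p(4^{p-1}-4)\varepsilon+o(\varepsilon)>0$.

### 2.2 Comparison theorem

Define
$$
\theta(p)=\frac1p-\frac12\quad(1\le p\le2),\qquad
\theta(p)=\frac{(p-2k)(2k+2-p)}{4p}\quad(2k\le p\le2k+2,\ k=1,2,\dots).
$$
This function vanishes exactly at the even integers.

**Theorem 1 (COOT controls GW).** *Let $1<p<\infty$ and $d\ge1$, and let $C,C'$ be CND of dimension at most $d$. For all weights and all $\boldsymbol\pi^s,\boldsymbol\pi^v\in\Pi(w,w')$,*
$$
\max\{\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^s),\ \mathcal E_p(\boldsymbol\pi^v,\boldsymbol\pi^v)\}\le4p^*(2d)^{\theta(p)}\,\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^v).
$$
*In particular, for even $p$ and any two CND matrices,*
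$$
\mathrm{COOT}_p\le\mathrm{GW}_p\le4p\,\mathrm{COOT}_p,
$$
*and both couplings of an optimal COOT pair solve the GW problem within a factor $4p$.*

The couplings need not be optimal, so the bound applies to every iterate of the block coordinate descent of [2]. Changing both signs shows that it also holds for two PSD matrices, such as Gram or heat kernel matrices.

The idea of the proof is as follows. After splitting atoms, the two couplings differ by a permutation. Let $F$ be the GW residual of $\boldsymbol\pi^s$. Taking a derivative of order one half along the permutation produces PSD matrices $Q,\tilde Q$ such that $F+Q$ and $\tilde Q-F$ are bounded in $L^p$ by the COOT cost. This controls $Q+\tilde Q$. When $p$ is even, positivity then controls $Q-\tilde Q$, and hence $F$.

### 2.3 Optimality of the comparison

Let $K_p(d)$ be the least $K$ such that $\mathrm{GW}_p\le K\,\mathrm{COOT}_p$ for the squared distance matrices of all finite weighted families of points in $\mathbb R^d$. Let $K_p=\sup_dK_p(d)$. The result of [2] gives $K_2=1$.

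**Theorem 2 (Classification of exponents).** *Let $1\le p<\infty$. Then $K_p<\infty$ if and only if $p$ is an even integer. More precisely:*

1. *For even $p$, we have $cp\le K_p\le4p$, where $c>0$ is an absolute constant.*
2. *For any other $p$, there are $c_p,\beta_p>0$ such that $K_p(d)\ge c_pd^{\beta_p}$ for all $d$.*
3. *For $1\le p<2$, one can take $\beta_p=\frac1p-\frac12$. Thus $K_p(d)=\Theta_p(d^{1/p-1/2})$ for $1<p<2$.*

These lower bounds concern optimal values, so they apply to any procedure that turns a COOT solution into a GW coupling. All the examples have $n=n'$ and uniform weights.

## 3 Relation with other distances and inequalities

**Metric Gromov–Wasserstein.** The distance of [1] uses distances rather than their squares. The same classification holds for it.

**Proposition 1 (Powers of the Euclidean distance).** *Fix $0<q\le2$ and $1\le p<\infty$. Consider the matrices $C_{ik}=\|x_i-x_k\|^q$ and $C'_{jl}=\|x'_j-x'_l\|^q$ of weighted points in arbitrary Euclidean spaces. The best constant in $\mathrm{GW}_p\le K\,\mathrm{COOT}_p$ lies in $[cp,4p]$ if $p$ is even, and is infinite otherwise.*

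**The exponents $1$ and $\infty$.** Define $\mathcal E_\infty$ as the maximum of $|C_{ik}-C'_{jl}|$ over the supports of the two couplings.

**Proposition 2 (Endpoints).** *Let $n=n'\ge2$, let the weights be uniform, and let $C,C'$ be CND of dimension at most $d\ge1$. Then*
$$
\mathrm{GW}_\infty\le8e\lceil\log n\rceil\,\mathrm{COOT}_\infty,\qquad
\mathrm{GW}_1\le8e\lceil\log n\rceil\sqrt{2d}\;\mathrm{COOT}_1 .
$$
*The order $\log n$ in the first bound and the exponent of $d$ in the second are optimal.*

**Regularized problems.** Let $R\ge0$ be a penalty, such as the relative entropy used in [2], and let $p$ be even. Given two couplings, let $\boldsymbol\pi$ be the one with the smaller penalty. For CND matrices, Theorem 1 gives
$$
\mathcal E_p(\boldsymbol\pi,\boldsymbol\pi)^p+2R(\boldsymbol\pi)\le(4p)^p\,\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^v)^p+R(\boldsymbol\pi^s)+R(\boldsymbol\pi^v).
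$$

**Majorants and singular integrals.** Even exponents play the same role in the majorant problem of Hardy and Littlewood [9]. Replacing Fourier coefficients by their absolute values cannot decrease an $L^p$ norm when $p$ is even. For other $p$ this fails [10], even up to a constant [11], and Schatten norms behave similarly [12]. The even case of Lemma 3 below is the matrix version of the Hardy–Littlewood argument. Amplifying one counterexample by products, as in Section A.5, also comes from this literature.

Lemma 2 is an explicit maximal regularity estimate of the kind studied by Dore and Venni [13]. We prove it by the transference method of Calderón and of Coifman and Weiss [14].

## 4 Discussion and conclusion

COOT remains a dimension-free approximation of GW after concavity is lost, for the even exponents and for no others. Three finer questions remain open. We do not know the exact value of $K_p$ for even $p\ge4$; our constant is not sharp at $p=2$. For non-even $p>2$, we have not shown that the upper exponent $\theta(p)$ is optimal. Finally, the logarithm in the bound for $p=1$ may be unnecessary.

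---

# Supplementary materials

Sections A.1 to A.3 establish three lemmas, and Section A.4 deduces Theorem 1. Sections A.5 and A.6 prove the lower bounds of Theorem 2, whose upper bounds are contained in Theorem 1. Section B proves the two propositions.

## A Proofs from Section 2

### A.1 A Fourier multiplier

For $x,y$ in the closed right half-plane, let
$$
\gamma(x,y)=\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y},\qquad\gamma(0,0)=0,
$$
with principal square roots. Their arguments lie in $[-\pi/4,\pi/4]$, so $|\gamma|\le1$. Expanding $(\sqrt x-\sqrt y)^2$ gives
$$
x+y=2\sqrt x\sqrt y+\gamma(x,y)(x-y).\tag{1}
$$

Fix $1<p<\infty$. Write $\|m\|_{M_p}$ for the norm on $L^p(\mathbb R^2)$ of the Fourier multiplier with symbol $m(\xi,\eta)$. This norm is invariant under translations and invertible linear changes of $(\xi,\eta)$, and it satisfies Minkowski's integral inequality. We use two known bounds:
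$$
\|\operatorname{sgn}\xi\|_{M_p}=\cot\frac\pi{2p^*}\le\frac{2p^*}\pi,
\qquad
\Big\|\frac{\xi^2-\eta^2}{\xi^2+\eta^2}\Big\|_{M_p}\le p^*-1.\tag{2}
$$
The first is Pichorides' theorem on the Hilbert transform [15]. The second is due to Volberg and Nazarov [16]; see also [17]. These operators preserve real functions, so they have the same norm on real and complex $L^p$.

**Lemma 1.** *The symbol $m(\xi,\eta)=\gamma(i\xi,i\eta)$ satisfies $\|m\|_{M_p}\le2p^*-1$.*

*Proof.* Direct computation gives
$$
\operatorname{Im}m=\operatorname{sgn}(\xi)\,\frac{2\sqrt{|\xi\eta|}}{|\xi|+|\eta|}\,\mathbb 1_{\xi\eta<0}.
$$
For $0<h<1$, let $\lambda_h>1$ solve $2\sqrt\lambda/(1+\lambda)=h$. The fraction above exceeds $h$ exactly when $1/\lambda_h<|\xi/\eta|<\lambda_h$. Hence, almost everywhere,
$$
\operatorname{Im}m=\frac12\int_0^1\big[\operatorname{sgn}(\xi+\eta/\lambda_h)-\operatorname{sgn}(\xi+\lambda_h\eta)\big]\,dh .
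$$
By (2), $\|\operatorname{Im}m\|_{M_p}\le2p^*/\pi$.

For the real part, recall that $\int_0^\infty\frac{d\lambda}{\sqrt\lambda(\lambda+z)}=\pi/\sqrt z$ for $z\notin(-\infty,0]$. Partial fractions then give, for nonzero imaginary $\zeta$,
$$
\gamma(\zeta,i)=\int_0^\infty\frac{\zeta-\lambda}{\zeta+\lambda}\,\nu(\lambda)\,d\lambda,
\qquad\nu(\lambda)=\frac{\sqrt i}{\pi\sqrt\lambda\,(\lambda+i)},
$$
where the case $\zeta=i$ follows by continuity.

Take $\zeta=i\xi/\eta$. The left side is $m(\xi,\eta)$ if $\eta>0$, and its conjugate if $\eta<0$. Write $\nu(\lambda)=|\nu(\lambda)|e^{2i\phi_\lambda}$ and $Z_\lambda=e^{i\phi_\lambda}(\xi+i\lambda\eta)$. Then
$$
\operatorname{Re}m=\int_0^\infty\frac{(\operatorname{Re}Z_\lambda)^2-(\operatorname{Im}Z_\lambda)^2}{|Z_\lambda|^2}\,|\nu(\lambda)|\,d\lambda .
$$
Each fraction is the second symbol in (2) after an invertible linear change of variables. Since $|\lambda+i|\ge\max(1,\lambda)$, we have $\int|\nu|\le4/\pi$. Altogether,
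$$
\|m\|_{M_p}\le\tfrac2\pi p^*+\tfrac4\pi(p^*-1)\le2p^*-1.\qquad\square
$$

### A.2 Transference to permutations

Let $(\Omega,\mu)$ be a finite probability space with positive masses, and let $\tau$ be a permutation preserving $\mu$. We view functions on $\Omega^2$ as matrices, and write $\|\cdot\|_p$ for the norm of $L^p(\mu\otimes\mu)$. Set
$$
(Uf)(\omega,\omega')=f(\tau\omega,\omega'),\qquad(Vf)(\omega,\omega')=f(\omega,\tau\omega').
$$
These are commuting unitary operators on $L^2$. The spectra of $I-U$ and $I-V$ lie in the closed right half-plane, so simultaneous diagonalization defines $\Gamma=\gamma(I-U,I-V)$.

**Lemma 2.** *For every $f$, $\|\Gamma f\|_p\le(2p^*-1)\|f\|_p$.*

*Proof.* Let $L=2p^*-1$. For $0<\varepsilon<1$, put
$$
\gamma_\varepsilon(x,y)=\gamma(x+\varepsilon,y+\varepsilon)(1+\varepsilon x)^{-2}(1+\varepsilon y)^{-2}.
$$
By the Poisson formula in each variable, $\gamma(\varepsilon+i\xi,\varepsilon+i\eta)$ is an average of translates of $m$. On the imaginary axes, the remaining factors are Fourier transforms of probability measures. So $\|\gamma_\varepsilon(i\xi,i\eta)\|_{M_p}\le L$.

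Let $k$ be the inverse Fourier transform of this symbol. On $\{\operatorname{Re}x,\operatorname{Re}y>-\varepsilon\}$, the function $\gamma_\varepsilon$ is holomorphic and is $O((1+|x|)^{-2}(1+|y|)^{-2})$. Moving the lines of integration gives $|k(s,t)|\le c_\varepsilon e^{as+bt}$ for all $a,b>-\varepsilon$. Thus $k$ is supported in $\mathbb R_+^2$ and is integrable. By Fourier inversion on the shifted lines, $\gamma_\varepsilon$ is its Laplace transform. Therefore
$$
\Gamma_\varepsilon:=\gamma_\varepsilon(I-U,I-V)=\iint_{\mathbb R_+^2}k(s,t)\,e^{-s(I-U)}e^{-t(I-V)}\,ds\,dt .
$$

Let $Z_s=\tau^{N_s}Z_0$, where $Z_0\sim\mu$ and $N_s$ is an independent Poisson process of rate one. Let $Z'$ be an independent copy of $Z$. Each pair $(Z_s,Z'_t)$ has law $\mu\otimes\mu$, and the transition operators in the two variables are $e^{-s(I-U)}$ and $e^{-t(I-V)}$. For $T>1$, define
$$
\Phi(s,t)=f(Z_s,Z'_t)\,\mathbb 1_{[0,T]^2}(s,t),\qquad
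\Psi(s,t)=\iint k(s',t')\,\Phi(s+s',t+t')\,ds'dt'.
$$
Applying the multiplier bound to each sample path gives
$$
\mathbb E\iint|\Psi|^p\le L^p\,T^2\|f\|_p^p .
$$
For $s,t\in[0,T-\sqrt T]$, the conditional expectation $\mathbb E[\Psi(s,t)\mid Z_s,Z'_t]$ differs from $(\Gamma_\varepsilon f)(Z_s,Z'_t)$ by at most
$$
\delta_T=\max|f|\iint_{\max(s',t')>\sqrt T}|k(s',t')|\,ds'dt',
$$
and $\delta_T\to0$. Jensen's inequality yields
$$
(T-\sqrt T)^2\big(\|\Gamma_\varepsilon f\|_p-\delta_T\big)_+^p\le L^p\,T^2\|f\|_p^p .
$$
Letting $T\to\infty$ gives $\|\Gamma_\varepsilon f\|_p\le L\|f\|_p$. Finally, $\gamma_\varepsilon\to\gamma$ pointwise as $\varepsilon\to0$, including at $(0,0)$. The joint spectrum is finite, so $\Gamma_\varepsilon\to\Gamma$. $\square$

### A.3 A majorant inequality

**Lemma 3.** *Let $Q,\tilde Q\succeq0$ be indexed by $\Omega$ and have rank at most $d$. For $1\le p<\infty$,*
$$
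\|Q-\tilde Q\|_p\le(2d)^{\theta(p)}\|Q+\tilde Q\|_p .
$$

*Proof.* Put $r=2d$ and $O=\operatorname{diag}(I_d,-I_d)$. Concatenating Gram representations of $Q$ and $\tilde Q$ gives vectors $v_\omega\in\mathbb R^r$ with
$$
(Q+\tilde Q)(\omega,\omega')=\langle v_\omega,v_{\omega'}\rangle,\qquad
(Q-\tilde Q)(\omega,\omega')=\langle v_\omega,Ov_{\omega'}\rangle .
$$
We may assume that they are not all zero. Draw $\omega$ with probability proportional to $\mu(\omega)\|v_\omega\|^p$. Let $u=v_\omega/\|v_\omega\|$, and let $u'$ be an independent copy. Set
$$
a_q=\mathbb E|\langle u,u'\rangle|^q,\qquad b_q=\mathbb E|\langle u,Ou'\rangle|^q .
$$
The claim is equivalent to $b_p\le r^{p\theta(p)}a_p$.

For even $q$, let $T_q=\mathbb E\,u^{\otimes q}$. By Cauchy–Schwarz,
$$
b_q=\langle T_q,O^{\otimes q}T_q\rangle\le\|T_q\|^2=a_q .
$$
The matrix $T_2$ has trace one, so $a_2\ge1/r$. Also, $a_q$ is nonincreasing in $q$.

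If $p\le2$, these facts give $b_p\le b_2^{p/2}\le a_2^{p/2}\le r^{1-p/2}a_2\le r^{1-p/2}a_p$.

If $2\le2k\le p\le2k+2$, then $a_p\ge a_2^{p/2}\ge r^{-p/2}$. Hence $a_{2k}\le a_p^{2k/p}\le r^{(p-2k)/2}a_p$. With $\alpha=(2k+2-p)/2$, Hölder's inequality gives
$$
b_p\le b_{2k}^{\alpha}\,b_{2k+2}^{1-\alpha}\le a_{2k}^{\alpha}\,a_{2k+2}^{1-\alpha}\le r^{\alpha(p-2k)/2}a_p=r^{p\theta(p)}a_p.\qquad\square
$$

### A.4 Proof of Theorem 1

Write $\mathcal E=\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^v)$. By symmetry, it suffices to bound $\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^s)$.

*Step 1: reduction to a permutation.* On the disjoint union of the two index sets, send flow $\boldsymbol\pi^s_{ij}$ from $j$ to $i$, and flow $\boldsymbol\pi^v_{ij}$ from $i$ to $j$. The couplings have the same marginals, so flow is conserved at every vertex. By repeatedly subtracting a cycle, we write this flow as a finite positive combination of directed cycles
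$$
j_1\to i_1\to j_2\to\dots\to i_\ell\to j_1 .
$$
Let $\Omega$ consist of the pairs (cycle, position $r$), each with mass $\mu$ equal to the coefficient of its cycle. Let $\tau$ advance the position cyclically. Put $i(\omega)=i_r$ and $j(\omega)=j_r$. Then $\tau$ preserves $\mu$, the pair $(i(\omega),j(\omega))$ has law $\boldsymbol\pi^s$, and the pair $(i(\omega),j(\tau\omega))$ has law $\boldsymbol\pi^v$.

Define $A(\omega,\omega')=-C_{i(\omega)i(\omega')}$ and $B(\omega,\omega')=-C'_{j(\omega)j(\omega')}$, and set
$$
F=A-B,\qquad E_1=A-UB,\qquad E_2=A-VB .
$$
Then $\|F\|_p=\mathcal E_p(\boldsymbol\pi^s,\boldsymbol\pi^s)$ and $\|E_1\|_p=\|E_2\|_p=\mathcal E$.

*Step 2: a positive correction.* Let $P$ be the permutation matrix with $Uf=Pf$ and $Vf=fP^\top$. Let
$$
D=\sqrt{I-P}=\sum_{k\ge0}\binom{1/2}{k}(-P)^k .
$$
The series converges absolutely, $D$ is real, and $D\mathbf 1=0$. Put
$$
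Q=\sqrt{I-U}\,\sqrt{I-V}\,B=DBD^\top .
$$
We have $B=-RC'R^\top$, where $R$ is the zero–one matrix of the map $j$. Since $DR\mathbf 1=0$, we have $DR=DRH$. Thus $Q=(DR)(-HC'H)(DR)^\top$ is PSD and has rank at most $d$.

Substitute $x=I-U$ and $y=I-V$ in (1), and apply both sides to $B$. Since $(I-U)B=E_1-F$ and $(I-V)B=E_2-F$, we get
$$
F+Q=\tfrac12(E_1+E_2)-\tfrac12\Gamma(E_1-E_2).
$$
By Lemma 2,
$$
\|F+Q\|_p\le2p^*\mathcal E .\tag{3}
$$

*Step 3: the opposite correction.* Repeat Step 2 with $(B,A,\tau^{-1})$ in place of $(A,B,\tau)$. Now $F$ becomes $-F$. The two errors become $-U^{-1}E_1$ and $-V^{-1}E_2$, which still have norm $\mathcal E$. We obtain $\tilde Q\succeq0$ of rank at most $d$ with
$$
\|\tilde Q-F\|_p\le2p^*\mathcal E .\tag{4}
$$

*Step 4: conclusion.* By (3) and (4), $\|Q+\tilde Q\|_p\le4p^*\mathcal E$. Apply Lemma 3 to the last term of
$$
2F=(F+Q)-(\tilde Q-F)-(Q-\tilde Q).
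$$
This gives $\|F\|_p\le2p^*\big(1+(2d)^{\theta(p)}\big)\mathcal E\le4p^*(2d)^{\theta(p)}\mathcal E$. $\square$

### A.5 Proof of Theorem 2: non-even exponents

In this section, $|M|_p^p=\sum_{i,j}|M_{ij}|^p$.

*Step 1: one failure of the majorant inequality.* We find symmetric $m\times m$ matrices $S,F$ such that
$$
S\pm F\succeq0,\qquad F_{ii}\ne0\ \text{ for all }i,\qquad\rho:=|F|_p/|S|_p>1 .
$$
For $1\le p<2$, take $S=I_2$ and $F=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. Then $m=2$ and $\rho=2^{1/p-1/2}$.

For non-even $p>2$, we use Schoenberg's theorem [18]. It states that if a continuous function on $[-1,1]$, applied entrywise, sends every PSD matrix with unit diagonal, of every size, to a PSD matrix, then it is a convergent power series with nonnegative coefficients.

The function $g(t)=|t|^{p-1}\operatorname{sgn}t$ is not analytic at $0$. So there are $S\succeq0$ and a vector $z$ with $\sum_{i,j}g(S_{ij})z_iz_j<0$. By continuity, we can take $S$ positive definite. For small $\varepsilon>0$, the matrix $F=S-\varepsilon zz^\top$ is positive definite, and
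$$
|F|_p^p=|S|_p^p-p\varepsilon\sum_{i,j}g(S_{ij})z_iz_j+o(\varepsilon)>|S|_p^p .
$$

*Step 2: amplification.* Let $W=\mathbf 1\mathbf 1^\top-I_3$, with eigenvalues $2,-1,-1$. Consider the matrices of size $M=3m^k$
$$
F_k=W\otimes F^{\otimes k},\qquad S_k=2I_3\otimes S^{\otimes k}.
$$
The diagonal of $F_k$ is zero, and $|F_k|_p\ge\frac12\rho^k|S_k|_p$. We have $S_k\pm F_k\succeq0$ by induction, using
$$
S\otimes S'\pm F\otimes F'=\tfrac12\big[(S+F)\otimes(S'\pm F')+(S-F)\otimes(S'\mp F')\big].
$$

We claim that there is $\lambda<1$, independent of $k$, with
$$
\sum_{i,j}\sigma_i\sigma_j|(F_k)_{ij}|^p\ge-\lambda|F_k|_p^p\qquad\text{for all }\sigma\in[-1,1]^M.\tag{5}
$$
Let $T=(|F_{ij}|^p)$ and $\Delta=\operatorname{diag}(T\mathbf 1)$. We have $z^\top(\Delta\pm T)z=\frac12\sum T_{ij}(z_i\pm z_j)^2$ and $T_{ii}>0$. So $\Delta-T$ is PSD and $\Delta+T$ is positive definite. Hence the spectrum of $\Delta^{-1/2}T\Delta^{-1/2}$ lies in $[-\lambda,1]$ for some $\lambda\in[\frac12,1)$.

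Define $T_k,\Delta_k$ in the same way from $F_k$. Then
$$
\Delta_k^{-1/2}T_k\Delta_k^{-1/2}=\tfrac12W\otimes(\Delta^{-1/2}T\Delta^{-1/2})^{\otimes k}.
$$
The interval $[-\lambda,1]$ is closed under products, so $T_k+\lambda\Delta_k\succeq0$. Since $\sigma^\top\Delta_k\sigma\le|F_k|_p^p$, this proves (5).

*Step 3: the point clouds.* Choose $u_i,u'_i\in\mathbb R^M$ with Gram matrices $(S_k+F_k)/4$ and $(S_k-F_k)/4$. They satisfy $\|u_i\|=\|u'_i\|$. For $\Lambda>0$, give uniform weights to the points
$$
x_{i,\epsilon}=(\epsilon u_i,\Lambda2^i),\qquad x'_{i,\epsilon}=(\epsilon u'_i,\Lambda2^i),\qquad1\le i\le M,\ \epsilon=\pm1 .
$$
We call $i$ the label. The squared distances satisfy
$$
\big|C_{(i,\epsilon),(j,\delta)}-C'_{(i,\epsilon'),(j,\delta')}\big|=
\begin{cases}|(F_k)_{ij}|&\text{if }\epsilon\epsilon'=\delta\delta',\\ |(S_k)_{ij}|&\text{otherwise.}\end{cases}\tag{6}
$$
Taking the identity and the sign flip as the two couplings gives $\mathrm{COOT}_p\le M^{-2/p}|S_k|_p$.

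The identity coupling also shows that $\mathrm{GW}_p$ is bounded independently of $\Lambda$. Along a sequence $\Lambda\to\infty$, optimal GW couplings converge to some $\boldsymbol\pi$.

Suppose that $\boldsymbol\pi$ matches label $i$ to $i'$ and label $j\ne i$ to $j'$, both with positive mass. Boundedness of the cost forces $|2^i-2^j|=|2^{i'}-2^{j'}|$, so $\{i,j\}=\{i',j'\}$. Using two different values of $j$ gives $i'=i$. Thus $\boldsymbol\pi$ preserves labels.

Let $\sigma_i$ be the mean of $\epsilon\epsilon'$ under $\boldsymbol\pi$, given the label $i$. Discard from the cost all terms that change a label, and pass to the limit. By (6) and (5),
$$
\liminf\mathrm{GW}_p^p\ge\frac1{M^2}\sum_{i,j}\frac{1+\sigma_i\sigma_j}2\,|(F_k)_{ij}|^p\ge\frac{1-\lambda}{2M^2}\,|F_k|_p^p .
$$
Consequently,
$$
K_p(3m^k+1)\ge\frac12\Big(\frac{1-\lambda}2\Big)^{1/p}\rho^k .
$$
Since $K_p(d)\ge1$ is nondecreasing in $d$, assertions 2 and 3 follow with $\beta_p=\log\rho/\log m$. $\square$

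### A.6 Proof of Theorem 2: linear growth for even exponents

Consider the classical Fourier series over the odd integers $j\ge1$:
$$
\varphi(t)=\sum_j\frac{\cos jt}{j^2},\qquad h(t)=\sum_j\frac{\sin jt}{j^2}.
$$
Both are bounded by $\pi^2/8$. On $[-\pi,\pi]$ we have $\varphi(t)=\frac{\pi^2}8-\frac\pi4|t|$, so $\varphi$ is $\frac\pi4$-Lipschitz. Also $h(0)=0$, $h(\pi-t)=h(t)=-h(t+\pi)$, and $h'(t)=\frac12\log\cot(t/2)$ on $(0,\pi)$.

Let $N$ be a multiple of $4$ and let $\delta=2\pi/N$. On $(0,\pi/2)$, $h'$ is positive and decreasing. Together with $\cot(\pi/N)\ge N/4$, this gives
$$
|h(t)|\ge h(\delta)\ge\delta h'(\delta)\ge\frac\delta2\log\frac N4\qquad\text{for }t\in\delta\mathbb Z\setminus\pi\mathbb Z.\tag{7}
$$

On three circles, $\{1,2,3\}\times\mathbb R/2\pi\mathbb Z$, define
$$
\kappa((a,s),(b,t))=\begin{cases}4+2\varphi(s-t)&a=b,\\ h(s+t)&a\ne b.\end{cases}
$$
This kernel is PSD. Indeed, its constant part is $4I_3$. In the features $(\cos jt,\sin jt)$, frequency $j$ contributes the matrix
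$$
j^{-2}\Big(2I_6+W\otimes\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\Big)\succeq0,
$$
with $W$ as in Section A.5. The diagonal of $\kappa$ is a constant $\kappa_0$, so $\kappa_0-\kappa$ is a squared Hilbert distance.

Let $C$ be the restriction of $\kappa_0-\kappa$ to the angles in $\delta\mathbb Z$, and let $C'$ be its restriction to the angles in $\delta/2+\delta\mathbb Z$. Each dataset has $n=3N$ points, with uniform weights.

Use the rotations by $\delta/2$ and $-\delta/2$ as the two couplings. They leave $s+t$ unchanged and shift $s-t$ by $\delta$. Hence $\mathrm{COOT}_p\le\pi\delta/2$.

Now take any single coupling. Each point $(a,0)$ has a partner $(b_a,t_a)$ with mass at least $n^{-2}$. The kernel vanishes between any two of the three points $(a,0)$. We show that $|\kappa|\ge h(\delta)$ between some two of their partners.

If two partners lie on the same circle, this follows from $4+2\varphi\ge\pi^2/8$. Otherwise, consider the three sums $t_a+t_{a'}\in\delta\mathbb Z$ with $a\neq a'$. If all of them were in $\pi\mathbb Z$, we would have
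$$
2t_1=(t_1+t_2)+(t_1+t_3)-(t_2+t_3)\in\pi\mathbb Z\subset2\delta\mathbb Z,
$$
whereas $2t_1$ is an odd multiple of $\delta$. So (7) applies to one of the sums.

It follows that $\mathrm{GW}_p\ge n^{-4/p}h(\delta)$. Therefore
$$
\mathrm{GW}_p\ge\frac{\log(N/4)}{\pi\,(3N)^{4/p}}\ \mathrm{COOT}_p\qquad(1\le p\le\infty),\tag{8}
$$
and $\mathrm{GW}_p>0$. For even $p$, the choice $N=2^{p+2}$ gives
$$
K_p\ge\frac{p\log2}{16\pi\,12^{4/p}}\ge\frac{\log2}{2304\,\pi}\,p.\qquad\square
$$

## B Proofs from Section 3

### B.1 Proof of Proposition 1

The matrices $\|x_i-x_k\|^q$ are CND for $0<q\le2$ [19], so Theorem 1 gives the upper bound. It remains to show that any constant $K$ valid for the power $q$ satisfies $K\ge K_p$.

Let $C,C'$ be the squared distance matrices of $(x_i)$ and $(x'_j)$. Replace $x_i$ by $r$ points $(\sqrt\varepsilon\,x_i,\ e_{i,c}/\sqrt2)$, $1\le c\le r$, of weight $w_i/r$, where the $e_{i,c}$ are orthonormal. Do the same for the second dataset.

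The $q$-th powers of the new distances equal $(1+\varepsilon C_{ik})^{q/2}$, except on the diagonal, where they are $0$ instead of $1$. Each diagonal has product mass at most $1/r$. By Minkowski's inequality, setting both diagonals to $1$ changes every $\mathcal E_p$ by at most $2r^{-1/p}$.

Duplicating indices changes neither optimal value, since couplings can be summed over copies or spread evenly over them. Letting $r\to\infty$ therefore proves $\mathrm{GW}_p\le K\,\mathrm{COOT}_p$ for the entrywise powers $(1+\varepsilon C)^{q/2}$ and $(1+\varepsilon C')^{q/2}$.

Subtract $1$ from all entries, divide by $q\varepsilon/2$, and let $\varepsilon\to0$. Both optimal values are continuous in the matrices, so the inequality holds for $C,C'$. Theorem 2 concludes the proof. $\square$

### B.2 Proof of Proposition 2

By Birkhoff's theorem, both COOT problems have an optimal pair of permutation couplings. For $p=1$ this uses bilinearity. For $p=\infty$ it uses the fact that the support of every coupling contains that of a permutation.

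For permutation couplings, $\mathcal E_p$ is an $L^p$ norm over $n^2$ equal atoms. Let $r=2\lceil\log n\rceil$ and $r'=r/(r-1)$, so that $n^{2/r}\le e$. Theorem 1 gives
$$
\mathcal E_\infty(\boldsymbol\pi^s,\boldsymbol\pi^s)\le e\,\mathcal E_r(\boldsymbol\pi^s,\boldsymbol\pi^s)\le4er\,\mathcal E_\infty(\boldsymbol\pi^s,\boldsymbol\pi^v)
$$
and
$$
\mathcal E_1(\boldsymbol\pi^s,\boldsymbol\pi^s)\le4r\sqrt{2d}\ \mathcal E_{r'}(\boldsymbol\pi^s,\boldsymbol\pi^v)\le4er\sqrt{2d}\ \mathcal E_1(\boldsymbol\pi^s,\boldsymbol\pi^v).
$$
Optimality follows from (8) with $p=\infty$, and from Section A.5 with $p=1$, where $n=2M$ and $d=M+1$. $\square$
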